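\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rt}{\tilde{\mathcal{R}}}
\newcommand{\E}{\mathcal{E}}

\title{A Short Proof of the Unconstrained Parametrization of Dissipative and Contracting NodeRENs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Martinelli et al.\ that builds dissipative continuous-time Recurrent Equilibrium Networks (NodeRENs) from free parameters. The hypotheses are unchanged: the activation has slopes in $[0,1]$, and the supply rate satisfies $Q\preceq0$, $R=R^\top$ and $R-S(Q-\delta I)^{-1}S^\top\succ0$ for some $\delta>0$. The longest step of the known proof obtains the feedthrough matrix from two matrix factorizations and a truncated Cayley transform. We replace it by a scalar rescaling, whose validity follows from the continuity of one eigenvalue. Dissipativity then follows by completing a square. The new construction reaches every feedthrough matrix allowed by the theorem, which the original one does not do in general.
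\end{abstract}

\section{Introduction}
A neural network placed in a feedback loop must behave well on signals that it never met during training. Contractivity and dissipativity make this requirement precise. The first says that initial conditions are forgotten, and the second restricts how the output responds to a change in the input. A \emph{direct} parametrization guarantees these properties for all values of the trainable parameters, so that training needs no constraints.

The work \cite{ren} gives direct parametrizations of Recurrent Equilibrium Networks (RENs) in discrete time. In \cite{noderen}, they are extended to Neural Ordinary Differential Equations \cite{node}, and the resulting models are named NodeRENs. The main result, \cite[Theorem~4]{noderen}, maps free parameters to a NodeREN that satisfies a prescribed incremental Integral Quadratic Constraint (IQC).

Its proof has two stages. The first, which parallels \cite[Proposition~2]{ren}, produces a feedthrough matrix $D_{22}$ solving a quadratic matrix inequality. Two positive definite matrices are factorized, the Cayley transform of a third is truncated, and a lemma with three cases shows that the truncation has norm less than one. The second stage checks a $3\times3$ block matrix inequality, which implies the IQC by a separate theorem. Later work on recurrent models also generates norm-bounded matrices through Cayley transforms \cite{r2dn} or inverse square roots \cite{gokhale}. We know of no other proof of \cite[Theorem~4]{noderen}.

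A different line of research imposes convex constraints on the output of a network by rescaling along rays from an interior point. This idea underlies the gauge map \cite{tabas}, RAYEN \cite{rayen} and the soft-radial projection \cite{srp}. We have not seen it applied to the feedthrough of a REN.

\subsection{Contributions}
We prove \cite[Theorem~4]{noderen} with its original hypotheses (Assumptions~\ref{as:slope} and~\ref{as:supply} below), free parameters and conclusions. The proof rests on two observations.
\begin{enumerate}
\item The hypothesis on the supply rate exhibits one solution $D_0$ of the inequality for $D_{22}$. Starting there, we may move in any direction until a determinant vanishes. This replaces the factorizations, the Cayley transform and the lemma on its truncations.
\item A single differential inequality gives both contractivity and the IQC. No intermediate matrix-inequality criterion or Schur complement is needed.
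\end{enumerate}
The rescaling in the first point is borrowed from \cite{tabas,rayen,srp}. The formulas for the other weights, the storage function and the diagonal multiplier are those of \cite{noderen}, which builds on \cite{ren}. No result of these papers is assumed. Beyond linear algebra and calculus, we use only the existence and uniqueness theorem for Lipschitz differential equations.

Section~\ref{sec:problem} fixes the setting, Section~\ref{sec:main} states the results, Section~\ref{sec:examples} works out two supply rates, and Section~\ref{sec:conclusions} concludes. The whole proof is in Appendices~\ref{app:energy}--\ref{app:main}. Appendix~\ref{app:onto} is a supplement showing that the new construction loses no models and has a smooth variant.

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. The symbols $\succ$ and $\succeq$ order symmetric matrices, whose extreme eigenvalues are $\lambda_{\min}$ and $\lambda_{\max}$. The upper-left $p\times m$ block of $M$ is $[M]_{p\times m}$, and $*$ denotes a block determined by symmetry.

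\section{Problem Formulation}\label{sec:problem}
A NodeREN with state $x\in\R^n$, input $u\in\R^m$, output $y\in\R^p$ and internal signals $v,w\in\R^q$ is the system
\begin{equation}\label{eq:model}
\begin{bmatrix}\dot x\\ v\\ y\end{bmatrix}
=\underbrace{\begin{bmatrix}A&B_1&B_2\\ C_1&D_{11}&D_{12}\\ C_2&D_{21}&D_{22}\end{bmatrix}}_{\tilde A}
\begin{bmatrix}x\\ w\\ u\end{bmatrix}+\tilde b,
\quad w=\sigma(v),
\end{equation}
where $\sigma:\R\to\R$ acts on each entry and $D_{11}$ is strictly lower triangular. Inputs are piecewise continuous on $[0,\infty)$. The prefix $\Delta$ denotes the difference of a signal along two trajectories, whose initial states and inputs may differ.

\begin{assumption}\label{as:slope}
All difference quotients of $\sigma$ lie in $[0,1]$.
\end{assumption}

\begin{definition}
System \eqref{eq:model} is \emph{contracting} if there are $\kappa,c>0$ such that $|\Delta x(t)|\le\kappa e^{-ct}|\Delta x(0)|$ for all $t\ge0$ whenever $\Delta u\equiv0$.
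\end{definition}

Given $Q\in\R^{p\times p}$, $S\in\R^{m\times p}$ and $R\in\R^{m\times m}$, the supply rate is
\[
s_\Delta=\Delta y^\top Q\Delta y+2\Delta u^\top S\Delta y+\Delta u^\top R\Delta u .
\]

\begin{definition}
System \eqref{eq:model} satisfies the \emph{incremental IQC} given by $(Q,S,R)$ if some function $\E:\R^n\to[0,\infty)$ obeys
\begin{equation}\label{eq:iqc}
\E(\Delta x(t_1))\le\E(\Delta x(t_0))+\int_{t_0}^{t_1}s_\Delta\,dt
\end{equation}
for all pairs of trajectories and all $t_1\ge t_0\ge0$.
\end{definition}

\begin{assumption}\label{as:supply}
We have $Q\preceq0$ and $R=R^\top$, and $\delta>0$ is such that $R-S(Q-\delta I)^{-1}S^\top\succ0$.
\end{assumption}

The task is to compute $\{\tilde A,\tilde b\}$ from unconstrained parameters so that these properties always hold.

\section{Contractivity and Dissipativity by Construction}\label{sec:main}

\subsection{NodeRENs from a Positive Definite Matrix}
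Take $P\succ0$ of size $n$, arbitrary $U\in\R^{n\times q}$ and $Y_1\in\R^{n\times n}$, and $H\succ0$ of size $n+q$, with blocks $H_{ij}$ partitioned accordingly. As in \cite{noderen}, put
\begin{equation}\label{eq:YZW}
\begin{gathered}
Y=-\tfrac12(H_{11}+Y_1-Y_1^\top),\\
Z=-H_{12}-U,\qquad W=H_{22},
\end{gathered}
\end{equation}
so that
\begin{equation}\label{eq:H}
\begin{bmatrix}-Y^\top-Y&-U-Z\\ *&W\end{bmatrix}=H .
\end{equation}
Write $W=2\Lambda+W_{\rm low}+W_{\rm low}^\top$ with $\Lambda$ diagonal and $W_{\rm low}$ strictly lower triangular. Then $\Lambda\succ0$ because $W\succ0$, and we can set
\begin{equation}\label{eq:weights}
\begin{aligned}
A&=P^{-1}Y, & B_1&=P^{-1}Z,\\
C_1&=\Lambda^{-1}U^\top, & D_{11}&=-\Lambda^{-1}W_{\rm low}.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:energy}
Let Assumption~\ref{as:slope} hold. With the weights \eqref{eq:weights}, and any values of the other weights and of $\tilde b$, system \eqref{eq:model} has a unique solution on $[0,\infty)$ for each initial state and input, and it is contracting. Moreover, $\E=\Delta x^\top P\Delta x$ and $\xi=(\Delta x^\top,\Delta w^\top)^\top$ satisfy
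\begin{equation}\label{eq:energy}
\dot\E\le-\xi^\top H\xi+2\xi^\top\begin{bmatrix}PB_2\\ \Lambda D_{12}\end{bmatrix}\Delta u
\end{equation}
wherever both inputs are continuous.
\end{lemma}

The proof is in Appendix~\ref{app:energy}.

\begin{remark}
Choose $H=X^\top X+\epsilon I$ and $P=X_P^\top X_P+\epsilon_PI$, with $X,X_P$ free and $\epsilon,\epsilon_P>0$. Then \eqref{eq:H} and Lemma~\ref{lem:energy} give the direct parametrization of contracting NodeRENs, \cite[Theorem~3]{noderen}.
\end{remark}

\subsection{Direct Parametrization of Dissipative NodeRENs}
Call $D\in\R^{p\times m}$ \emph{admissible} if
\[
\rho(D):=R+SD+D^\top S^\top+D^\top QD\succ0 .
\]
Let $D_0=(\delta I-Q)^{-1}S^\top$. For $K\in\R^{p\times m}$, the expression
\[
\chi_K(\tau)=\det\bigl(\tau^2\rho(D_0+K/\tau)\bigr)
\]
is a polynomial in $\tau$, since $\rho$ is quadratic. Let $g(K)$ be its largest positive root, or $0$ if it has none.

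\begin{lemma}\label{lem:ray}
Under Assumption~\ref{as:supply}, $D_0$ is admissible, $g(K)$ is well defined for every $K$, and $D_0+K/\tau$ is admissible for every $\tau>g(K)$.
\end{lemma}

The proof is in Appendix~\ref{app:ray}. The free parameters are
\[
\theta_{IQC}=\{X_R,B_2,C_2,D_{21},\tilde b,X_3,T,U,Y_1,X_P\},
\]
where $X_R\in\R^{(n+q)\times(n+q)}$, $T\in\R^{q\times m}$, $X_P\in\R^{n\times n}$, and $X_3$ is square of size $\max(p,m)$. The others have the sizes already fixed. We choose the feedthrough as
\begin{equation}\label{eq:D22}
D_{22}=D_0+\frac{K}{1+g(K)},\qquad K=[X_3]_{p\times m}.
\end{equation}

\begin{theorem}[{\cite[Theorem~4]{noderen}}]\label{thm:main}
Let Assumptions~\ref{as:slope} and~\ref{as:supply} hold. Fix any $\theta_{IQC}$ and any $\epsilon,\epsilon_P>0$.
\begin{enumerate}
\item One can find $(Y,W,Z,P,D_{22})$ with
\begin{gather}
\Rt:=\rho(D_{22})\succ0,\quad P=X_P^\top X_P+\epsilon_PI,\label{eq:RP}\\
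\begin{bmatrix}-Y^\top-Y&-U-Z\\ *&W\end{bmatrix}-\Psi=X_R^\top X_R+\epsilon I,\label{eq:target}
\end{gather}
where $\Psi=L\Rt^{-1}L^\top-C^\top QC$, $C=[\,C_2\ \ D_{21}\,]$, and
\begin{equation}\label{eq:L}
L=C^\top(S^\top+QD_{22})-\begin{bmatrix}PB_2\\ T\end{bmatrix}.
\end{equation}
\item These matrices and $\theta_{IQC}$ determine $\{\tilde A,\tilde b\}$ such that \eqref{eq:model} satisfies the incremental IQC given by $(Q,S,R)$ and is contracting.
\end{enumerate}
Explicitly, $D_{22}$ is given by \eqref{eq:D22}. The remaining matrices are given by \eqref{eq:YZW} and \eqref{eq:weights} with $H=X_R^\top X_R+\epsilon I+\Psi$, and by $D_{12}=\Lambda^{-1}T$. Both statements also hold with any other admissible $D_{22}$ in place of \eqref{eq:D22}.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The two blocks of $L$ are the matrices called $V$ and $\tilde T$ in \cite{noderen}.

A direct parametrization should also be expressive, and smoothness is useful for training. The next result, which the proof of Theorem~\ref{thm:main} does not need, addresses both points. Expanding $\rho$ gives $\tau^2\rho(D_0+K/\tau)=\tau^2G_0+\tau G_1+G_2$, where
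\[
G_0=\rho(D_0),\quad G_1=\delta(D_0^\top K+K^\top D_0),\quad G_2=K^\top QK .
\]
Hence the roots of $\chi_K$, with their multiplicities, are the eigenvalues of the companion matrix (see \cite{qep})
\[
\Phi(K)=\begin{bmatrix}0&I\\ -G_0^{-1}G_2&-G_0^{-1}G_1\end{bmatrix}.
\]

\begin{proposition}\label{prop:onto}
Let Assumption~\ref{as:supply} hold, and let either
\[
h(K)=1+g(K)\quad\text{or}\quad h(K)=\log\bigl(1+\operatorname{tr}e^{\Phi(K)}\bigr).
\]
Then $K\mapsto D_0+K/h(K)$ maps $\R^{p\times m}$ onto the set of admissible matrices. For the second choice of $h$, this map is real-analytic. For either choice, varying $X_3$ and $Y_1$ alone produces every solution $(Y,W,Z,P,D_{22})$ of \eqref{eq:RP}--\eqref{eq:target}.
\end{proposition}

The proof is in Appendix~\ref{app:onto}. The second choice of $h$ is a log-sum-exp smoothing of the largest root, a device used for hyperbolic polynomials in \cite{renegar}.

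\begin{remark}\label{rem:cayley}
Theorem~\ref{thm:main} also covers the specific formula of \cite{noderen}. There, $D_{22}=D_0+L_Q^{-1}\tilde FL_R$, where $L_Q,L_R\succ0$ satisfy $L_Q^\top L_Q=\delta I-Q$ and $L_R^\top L_R=R+SD_0$, and
\[
\tilde F=[(I-M)(I+M)^{-1}]_{p\times m},\quad M=X_3^\top X_3+\epsilon I .
\]
The matrix being truncated is symmetric with spectrum in $(-1,1)$, so $\|\tilde F\|<1$. Expansion gives
\[
\rho(D_{22})=L_R^\top(I-\tilde F^\top\tilde F)L_R+\delta D_{22}^\top D_{22}\succ0 .
\]
Thus this $D_{22}$ is admissible. By Proposition~\ref{prop:onto}, every network produced by that construction is also produced by \eqref{eq:D22}, with the same $\delta,\epsilon,\epsilon_P$.
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Bounded Gain}
Let $Q=-\gamma^{-1}I$, $S=0$ and $R=\gamma I$, with $\gamma>0$. Then $D_0=0$ and $g(K)=\|K\|/\gamma$, so \eqref{eq:D22} reads
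\[
D_{22}=\frac{\gamma K}{\gamma+\|K\|}.
\]
For $p=m=2$ and $\gamma=1$, the choice $K=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$ gives the skew-symmetric feedthrough $K/2$. In the same setting, the formula of Remark~\ref{rem:cayley} gives $\tilde F/\sqrt{1+\delta}$, which is always symmetric. The inclusion stated in that remark can therefore be strict.

\subsection{Passivity}
Let $p=m$, $Q=R=0$, $S=\frac12I$ and $\delta=\frac12$. Then $D_0=I$, and \eqref{eq:D22} becomes
\[
D_{22}=I+\frac{K}{1+\max\{0,-\frac12\lambda_{\min}(K+K^\top)\}} .
\]

\section{Conclusions}\label{sec:conclusions}
Under the hypotheses of \cite{noderen}, the direct parametrization of dissipative NodeRENs follows from a continuity argument along a ray and a completed square. The resulting construction reaches all admissible feedthrough matrices. For a general supply rate, evaluating it takes one eigenvalue computation or matrix exponential of size $2m$. We have not studied how it affects training, and this is a natural next step.

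\appendices

\section{Proof of Lemma~\ref{lem:energy}}\label{app:energy}
Each $w_i$ is the $1$-Lipschitz function $\sigma$ applied to an affine function of $x,u,w_1,\dots,w_{i-1}$. By induction, $w$ is a globally Lipschitz function of $(x,u)$. The vector field is thus piecewise continuous in $t$ and globally Lipschitz in $x$, uniformly in $t$. Such a differential equation has a unique solution on $[0,\infty)$ \cite[Theorem~3.2]{khalil}, which is continuous and piecewise $C^1$.

By Assumption~\ref{as:slope}, $\Delta w_i=k_i\Delta v_i$ with $k_i\in[0,1]$, so $\Delta w_i(\Delta v_i-\Delta w_i)\ge0$. Using \eqref{eq:weights},
\begin{align*}
\dot\E&\le2\Delta x^\top P\Delta\dot x+2\Delta w^\top\Lambda(\Delta v-\Delta w)\\
&=2\xi^\top\begin{bmatrix}Y&Z\\ U^\top&-W_{\rm low}-\Lambda\end{bmatrix}\xi
+2\xi^\top\begin{bmatrix}PB_2\\ \Lambda D_{12}\end{bmatrix}\Delta u .
\end{align*}
By \eqref{eq:H}, the square matrix has symmetric part $-H/2$. This proves \eqref{eq:energy}.

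If $\Delta u\equiv0$, then $\dot\E\le-\lambda_{\min}(H)|\Delta x|^2\le-2c\,\E$ with $c=\lambda_{\min}(H)/(2\lambda_{\max}(P))$. Hence $e^{2ct}\E$ is nonincreasing, and the system is contracting with $\kappa^2=\lambda_{\max}(P)/\lambda_{\min}(P)$. \qed

\section{Proof of Lemma~\ref{lem:ray}}\label{app:ray}
Since $S^\top+QD_0=\delta D_0$,
\[
\rho(D_0)=(R+SD_0)+\delta D_0^\top D_0\succ0,
\]
because $R+SD_0$ is the positive definite matrix of Assumption~\ref{as:supply}. The leading coefficient of $\chi_K$ is $\det\rho(D_0)\ne0$, so $g(K)$ is well defined. On $(g(K),\infty)$, the continuous function $\tau\mapsto\lambda_{\min}(\rho(D_0+K/\tau))$ has no zero, and it tends to $\lambda_{\min}(\rho(D_0))>0$ at infinity. It is therefore positive throughout. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\emph{Part 1)}: By Lemma~\ref{lem:ray}, the matrix \eqref{eq:D22} is admissible, and we use no other property of it. Define $P$ by \eqref{eq:RP}. Since $\Rt\succ0$ and $Q\preceq0$, we have $\Psi\succeq0$. So $H=X_R^\top X_R+\epsilon I+\Psi\succ0$, and \eqref{eq:H} is exactly \eqref{eq:target}.

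\emph{Part 2)}: Lemma~\ref{lem:energy} gives existence, uniqueness and contractivity. Substitute $\Delta y=C\xi+D_{22}\Delta u$ in the supply rate:
\[
s_\Delta=\xi^\top C^\top QC\xi+2\xi^\top C^\top(S^\top+QD_{22})\Delta u+\Delta u^\top\Rt\Delta u .
\]
Now use \eqref{eq:energy}, $\Lambda D_{12}=T$ and \eqref{eq:L}. With $\eta=\Delta u+\Rt^{-1}L^\top\xi$,
\begin{align*}
s_\Delta-\dot\E&\ge\xi^\top(H+C^\top QC)\xi+2\xi^\top L\Delta u+\Delta u^\top\Rt\Delta u\\
&=|X_R\xi|^2+\epsilon|\xi|^2+\eta^\top\Rt\eta\;\ge\;0 .
\end{align*}
Integrating over $[t_0,t_1]$ gives \eqref{eq:iqc}. \qed

\section{Proof of Proposition~\ref{prop:onto}}\label{app:onto}
If $\chi_K(\tau)=0$, some nonzero $z\in\mathbb{C}^m$ satisfies
\[
(\bar z^\top G_0z)\tau^2+(\bar z^\top G_1z)\tau+\bar z^\top G_2z=0 .
\]
The coefficients are real, the first is positive and the last is nonpositive, so $\tau$ is real. Thus $\operatorname{tr}e^{\Phi(K)}=\sum_{i=1}^{2m}e^{\tau_i}$ with real $\tau_i$, and $g(K)=\max\{0,\tau_1,\dots,\tau_{2m}\}$. As $\log3>1$, both choices of $h$ satisfy
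\begin{equation}\label{eq:sandwich}
g(K)<h(K)\le g(K)+\log(1+2m).
\end{equation}
By Lemma~\ref{lem:ray}, $D_0+K/h(K)$ is admissible. The second $h$ is positive and real-analytic, since $\Phi(K)$ is polynomial in $K$ and the argument of the logarithm exceeds $1$.

Conversely, let $D_0+J$ be admissible. Because $Q\preceq0$, the function $D\mapsto z^\top\rho(D)z$ is concave for each real $z$. The segment from $D_0$ to $D_0+J$ is then admissible, so $g(J)<1$. The definition of $g$ gives $g(rJ)=r\,g(J)$ for $r\ge0$. Hence $r\mapsto h(rJ)-r$ is continuous and positive at $r=0$, and by \eqref{eq:sandwich} it tends to $-\infty$. At a zero $r$ of this function, $K=rJ$ satisfies $K/h(K)=J$.

Finally, take any solution of \eqref{eq:RP}--\eqref{eq:target}. These equations involve neither $X_3$ nor $Y_1$. Choose $X_3$ so as to reproduce $D_{22}$, and put $Y_1=-Y$. By \eqref{eq:target}, the matrix $H$ of the construction satisfies \eqref{eq:H} for the given $(Y,W,Z)$, so \eqref{eq:YZW} returns these same matrices. \qed

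\end{document}
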